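\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,parskip}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Util}{\mathrm{Util}}
\newcommand{\Slack}{\mathrm{Slack}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\beta_*}
\newcommand{\bfree}{\beta_{\mathrm{free}}}
\newcommand{\bquota}{\beta_{\mathrm{quota}}}

\title{\bf Self-Financing Exploration with Partial Feedback:\\
The Gittins Index Sets the Speed of Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

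\begin{abstract}
A lender sees outcomes only for the applicants it accepts, and must keep the false discovery rate of every batch at most $\alpha$. The good applicants it has found pay for its experiments, and the experiments find more good applicants. We determine how fast this process can compound. We use the model of Keswani, Mehrotra, and Celis, with applicant types that are equally frequent within each group and a batch size proportional to the number of types. If the initial classifier accepts a fraction $\lambda$ of a non-degenerate population, then the number of iterations needed to reach a near-optimal classifier is
\[
\frac{\log(1/\lambda)}{\log(1/\bs)}+O\big(\log\log(1/\lambda)\big).
\]
Here $\bs$ is the discount factor at which the Gittins index of an unexplored type, adapted to batch arrivals, equals $1-\alpha$. The problem itself has neither discounting nor a prior. One algorithm attains this bound without knowing the population. No algorithm improves the leading constant, even if it is told the histogram of success probabilities. We also obtain the exact constant under linear constraints on the groups' shares of the acceptances. It shows that a quota for a slower group can delay that group's own large-scale acceptance by an arbitrarily large factor.
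\end{abstract}

\section{Introduction}

Institutions that lend, hire, or admit learn the outcome of a decision only when the decision is positive. An institution that has served a narrow part of the population has data on that part alone. To collect more, it must accept applicants about whom it knows little. Many of them will be false positives, and it can absorb only so many in any one period.

Keswani, Mehrotra, and Celis \cite{KMC} model this by requiring a false discovery rate (FDR) of at most $\alpha$ in every iteration. Their algorithm accepts a number of unexplored applicants that is proportional to the number accepted by its current classifier. This rule contains a feedback loop. Suppose a bank serves a small fraction $\lambda$ of applicants. It can afford only a few experimental loans. Some of them reveal reliable kinds of borrowers, who join next year's portfolio and let the bank afford more experiments.

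The analysis in \cite{KMC} does not use this loop, since it bounds the exploration budget by its initial size. Over a domain of $N$ applicant types, its convergence guarantee needs batches of size $N\cdot\mathrm{poly}(1/\lambda)$ and at least $N$ iterations. The loop also affects fairness, because the choice of whom to explore today determines how much exploration every group can receive tomorrow.
\emph{We ask for the largest rate at which exploration can compound under a per-iteration FDR constraint, and for the effect of fairness constraints on that rate.}

\subsection{Our Contributions}

We answer both questions when the batch size is $\Theta(N)$, so that each type appears a constant number of times per iteration on average (Section~\ref{sec:model}). Let $\nu_z(\beta)$ be the Gittins index, at discount factor $\beta$, of a random unexplored type from group $z$. Let $\cA$ be the set of permitted ways to divide the acceptances among the groups. The optimal growth factor per iteration is $1/\bs$, where
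\begin{equation}\label{eq:law}
\max_{a\in\cA}\ \sum_z a_z\,\nu_z(\bs)=1-\alpha .
\end{equation}
The discount factor has a simple origin. If exploration grows by $1/\beta$ per iteration, then the types first tried $i$ iterations ago are $\beta^i$ times as numerous as those first tried today. The precision of one batch is then a discounted average over the lifetime of one type.

Our algorithm (Section~\ref{sec:alg}) meets the constraints in every batch with high probability, whatever the unexplored population is (Theorem~\ref{thm:feas}). On regular populations it converges at the rate given by \eqref{eq:law}, without knowing that rate (Theorem~\ref{thm:conv}). In this regime, this reduces the batch size of \cite{KMC} from $N\cdot\mathrm{poly}(1/\lambda)$ to $O(N)$, and the number of iterations from at least $N$ to $O(\log(1/\lambda))$. A lower bound for all learners matches the leading constant for every regular histogram (Theorem~\ref{thm:lower}). Together the two bounds give the exact cost in time of a quota (Theorem~\ref{thm:quota}).

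\subsection{Related Works}

For classification with partial feedback, Bechavod et al.\ \cite{BLRWW} prove regret bounds under a fairness constraint, with no FDR constraint. Wei \cite{Wei} solves a Bayesian dynamic program in which the discount factor is an input. Gu et al.\ \cite{Gu} control the cumulative FDR asymptotically in a smooth treatment-selection model. For bandits with a constraint in every round, Pacchiano et al.\ \cite{PGBJ} give regret bounds inversely proportional to the slack of a known safe action. That slack is of order $\lambda$ here.

Geometric growth of exploration is known in incentivized exploration, from Cohen and Mansour \cite{CM} and Sellke and Slivkins \cite{SS}. Bahar et al.\ \cite{Bahar} use good arms to subsidize unexplored ones under a Bayesian safety constraint. In these works the prior is known and the constraint holds in expectation over it. Our constraint applies to the realized outcomes of a fixed, unknown instance. To our knowledge, neither the characterization \eqref{eq:law} nor its attainability without a prior was known. Section~\ref{sec:other} credits the ideas we take from capital theory and bandit theory.

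\section{Model, Constraints, and the Index}\label{sec:model}

Let $D$ be a set of $N$ \emph{types}. Type $x$ has a known group $z(x)\in[p]$, a known mass $\mu(x)$, and an unknown \emph{quality} $q_x=\Pr[Y=1\mid X=x]$. A classifier $\pi\colon D\to[0,1]$ accepts an applicant of type $x$ with probability $\pi(x)$. As in \cite{KMC}, its utility is $\Util(\pi)=\sum_{i,y\in\{0,1\}}\gamma_{iy}\Pr[\text{decision}=i,\,Y=y]$, where we normalize $|\gamma_{iy}|\le1$. We write $\theta=1-\alpha$ and $\ell=\log N$. Logarithms are natural.

\subsection{Iterations, Constraints, and the Optimal Classifier}

In each iteration $t=1,2,\dots$, a batch of $n$ applicants arrives. Under \emph{i.i.d.\ arrivals}, the model of \cite{KMC}, their types are independent draws from $\mu$. We also allow \emph{census arrivals}, where $\mu$ is uniform, $n=N$, and every type appears once. Given the types, outcomes are independent. The learner sees the types in the batch, accepts any subset of the applicants, and sees the outcomes of that subset.

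Let $h_0(z,y)=y-\theta$. For $j=1,\dots,J$, let $h_j(z,y)=b_j(z)$ for a given vector $b_j\in[-1,1]^p$. We allow $J=0$.

\begin{definition}[\textbf{Feasibility}]
Let $H_{t,j}$ be the sum of $h_j(Z,Y)$ over the applicants accepted in iteration $t$. The iteration is \emph{feasible} if $H_{t,j}\ge0$ for all $0\le j\le J$. A classifier $\pi$ is \emph{feasible} if, for all $0\le j\le J$,
\[
\Slack_j(\pi):=\sum_{x\in D}\mu(x)\,\pi(x)\,h_j(z(x),q_x)\ge0 .
\]
\end{definition}

Constraint $0$ says that at most an $\alpha$ fraction of the accepted applicants are false positives. The others say that the groups' shares of the acceptances lie in
\[
\cA=\Big\{a\in[0,1]^p:\ \sum\nolimits_z a_z=1,\ \ \langle b_j,a\rangle\ge0\text{ for }1\le j\le J\Big\}.
\]
Quotas and the four-fifths rule have this form. Let $\OPT$ be the largest utility of a feasible classifier. It is at least the constrained optimum over any hypothesis class.

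\subsection{The Initial Classifier}

Fix $\kappa\in(0,1/4]$ and an accuracy $\eps\in(0,1]$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\kappa,p,J,\eps$. We assume that $N$ exceeds such a constant.

The learner is given a classifier $f_0$ that accepts exactly a set $D_0$ of \emph{seed} types, of mass $\lambda=\mu(D_0)$. Let $D_z$ be the set of non-seed types of group $z$, and let $N_z=|D_z|$.

\begin{assumption}\label{as:seed}
(1) For every group $z$ we have $N_z\ge\kappa N$, and all types in the group have the same arrival rate $n\mu(x)=m_z\in[\kappa,1/\kappa]$.
(2) $\Slack_j(f_0)\ge\kappa\lambda$ for all $j$.
(3) $\ell^7/N\le\lambda\le1/16$.
\end{assumption}

Part (1) gives $\kappa N\le n\le N/\kappa$. For $j=0$, part (2) is the $(\alpha-\kappa,\lambda)$-feasibility assumed in the convergence theorem of \cite{KMC}. Part (3) allows a seed of only polylogarithmically many types.

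\subsection{The Index of a Population}

The \emph{histogram} of group $z$ is the empirical distribution of $(q_x)_{x\in D_z}$. A tuple $G=(G_1,\dots,G_p)$ of distributions on $[0,1]$ is a \emph{profile} of the instance if each $G_z$ is within Wasserstein-1 distance $N^{-1/3}$ of that histogram. In particular, the histograms themselves form a profile. Let $\bar q_z$ be the mean of $G_z$.

Let $M_z$ be Poisson with mean $m_z$ under i.i.d.\ arrivals, and let $M_z=1$ under census arrivals. A \emph{plan} for group $z$ is a randomized rule for handling one type of unknown quality $q$. At each age $i=0,1,\dots$, the number of available applicants is an independent copy of $M_z$. The plan sees this number, accepts $k_i$ of the applicants, and sees their outcomes. It may use everything it has seen so far.

\begin{definition}[\textbf{Index}]
For $\beta\in(0,1)$, with $q\sim G_z$, let
\[
\nu_z(\beta)=\sup_{\text{plans}}\ \frac{\E\sum_{i\ge0}\beta^ik_i\,q}{\E\sum_{i\ge0}\beta^ik_i},
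\]
where plans that accept nobody are excluded. Put $\nu_z(0)=\bar q_z$ and $I(\beta)=\max_{a\in\cA}\sum_za_z\nu_z(\beta)$.
\end{definition}

Under census arrivals, $\nu_z(\beta)$ is the classical Gittins index of a Bernoulli arm with prior $G_z$ \cite{Gittins,Weber}. Under i.i.d.\ arrivals it is the same quantity for an arm that offers a Poisson number of pulls per period.

\begin{assumption}[\textbf{Regular profile}]\label{as:reg}
(1) $\Var(G_z)\ge\kappa$ for all $z$.
(2) $I(0)\le\theta-\kappa$.
(3) There are measurable $\psi_z\colon[0,1]\to[0,1]$ with $\sum_z\E_{q\sim G_z}[\psi_z(q)h_j(z,q)]\ge\kappa$ for all $j$.
\end{assumption}

In words, types differ within each group, blind acceptance is infeasible, and a learner who knew the qualities could accept a constant fraction of the population with room to spare. Lemma~\ref{lem:index} shows that $I(\beta)=\theta$ then has a unique solution $\bs$, bounded away from $0$ and $1$. We put
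\[
T_*=\frac{\log(1/\lambda)}{\log(1/\bs)} .
\]

\section{Our Framework}\label{sec:alg}

The algorithm first estimates the histograms on a small sample of types. This tells it what an experiment on a random type costs and returns on average, although it does not yet know which types are good. It then runs many such experiments at staggered ages. Two definitions make this precise.

\textbf{Designs.}
A \emph{design of size $K$} consists of one plan per group. Each plan accepts nobody at ages $i\ge K$ and at most $K$ applicants in total. The \emph{$\beta$-margin} of the design is
\begin{equation}\label{eq:margin}
\min_{0\le j\le J}\ \sum_z\frac{N_z}{N}\sum_{i\ge0}\beta^i\,
\E\big[\text{sum of $h_j$ over those accepted at age $i$ by the plan for group $z$}\big].
\end{equation}
To evaluate it we need, for each group, the law of the string of $K$ successive outcomes of a type. The \emph{true} margin uses independent Bernoulli$(q)$ outcomes with $q$ drawn from the histogram. The margin \emph{under $G$} draws $q$ from $G_z$. The \emph{estimated} margin draws one of the group's complete pilot strings (Step~2 below) uniformly and permutes it at random.

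\textbf{Streams.}
Each non-seed type is assigned to stream $1$ or stream $2$ by an independent fair coin. A \emph{stream} has a design of size $K$, a parameter $\beta$, a start time, and intensities $u_t\in(0,1]$ with $u_{t+1}\le u_t/\beta$. Each of its types draws a uniform offset modulo $K$ and behaves as follows, using independent coins.
\begin{itemize}
\item In each iteration $t$ congruent to its offset, from the start time on, it begins a new run of its group's plan with probability $u_t$. A run uses only the outcomes that it collects itself.
\item Between iterations $t$ and $t+1$, a run survives with probability $\beta u_{t+1}/u_t$ and is otherwise abandoned. Every run ends after $K$ iterations.
\end{itemize}

\textbf{Parameters.}
Let $c_1,C_1,\eta_0$ and $\hat\beta<1$ be the constants of Lemma~\ref{lem:design}. Put $\eta_1=\min\{\eta_0,1/\log(1/\lambda)\}$, $\eta_2=\eta_0$, $B_0=\kappa\lambda n/2$, $\zeta=\eps\kappa^4/20$, and $R=\lceil4/(\kappa\zeta^2)\rceil$. For $s\in\{1,2\}$, put
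\[
K_s=\lceil C_1\log(1/\eta_s)\rceil,\qquad g_s=c_1\eta_s,\qquad B_s=\frac{g_sN}{4K_s}.
\]

\begin{algorithm}[ht]
\caption{Self-Financing Data Collection}\label{alg}
\begin{algorithmic}[1]
\STATE Until a classifier is deployed, accept every seed applicant.
\STATE \emph{Pilot.} Choose $\lceil\ell^6\rceil$ distinct types uniformly from each $D_z$. For $\lceil K_1/\kappa\rceil$ iterations, accept their applicants, up to $K_1$ per type. Keep the complete strings of $K_1$ outcomes.
\STATE \emph{Design.} For $s=1,2$, find the smallest multiple $\beta_s\in(0,\hat\beta]$ of $\eta_s$ for which some design of size $K_s$ has estimated $\beta_s$-margin at least $2g_s$. Give stream $s$ this design and parameter. If there is none, deploy $f_0$ and stop.
\STATE \emph{Compound.} For $s=1$ and then $s=2$: start stream $s$ at intensity $\min\{1,B_{s-1}/(K_sN)\}$, hold this intensity for $K_s$ iterations, and then set $u_{t+1}=\min\{1,u_t/\beta_s\}$. Move on when the intensity reaches $1$, leaving the stream running.
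\STATE \emph{Survey.} Split $D$ into $O(1)$ blocks of at most $\kappa B_2/2$ types. For each block in turn, also accept all of its applicants for $R$ iterations. Let $\hat q_x$ be the number of successes of type $x$ in these iterations divided by $Rm_{z(x)}$, capped at $1$.
\STATE \emph{Deploy.} Stop both streams. With $\hat q$ in place of $q$, maximize $\Util(\pi)$ subject to $\Slack_j(\pi)\ge2\zeta$ for all $j$. Use the maximizer from now on, or $f_0$ if there is none.
\end{algorithmic}
\end{algorithm}

Stream $1$ does almost all of the growth. It runs at nearly the optimal rate, so it has little slack to spare. Stream $2$ is allowed to grow more slowly, and it ends with enough slack to pay for a survey of the whole domain. The estimated outcome laws are exchangeable, so each test in Step~3 is a linear program over the $\mathrm{poly}(K_s)$ state--action frequencies of a plan.

\section{Theoretical Results}\label{sec:results}

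All results hold for both kinds of arrivals, and the proofs are in Section~\ref{sec:proofs}. The first result makes no assumption on the qualities outside the seed.

\begin{theorem}[\textbf{Feasibility on every population}]\label{thm:feas}
Suppose Assumption~\ref{as:seed} holds. With probability at least $1-1/N$, the first $N$ iterations of Algorithm~\ref{alg} are all feasible, and it deploys a feasible classifier within $O(\log(1/\lambda))$ iterations.
\end{theorem}

On a regular population the deployed classifier is near-optimal. The algorithm is given neither $G$ nor $\bs$.

\begin{theorem}[\textbf{Convergence at the index rate}]\label{thm:conv}
Suppose Assumption~\ref{as:seed} holds and the instance has a regular profile $G$. With probability at least $1-1/N$, Algorithm~\ref{alg} deploys a feasible classifier of utility at least $\OPT-\eps$ within
\[
T_*+O\big(\log\log(1/\lambda)\big)
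\]
iterations.
\end{theorem}

The converse covers both the realized and the population form of the constraints. Call an iteration \emph{admissible} if it is feasible, or if its decisions come from a feasible classifier chosen before the batch is seen.

\begin{theorem}[\textbf{No learner compounds faster}]\label{thm:lower}
Fix types, masses, and a seed satisfying Assumption~\ref{as:seed}, and fix a regular $G$. Consider any learner, which may know $G$ and the seed qualities. There is an instance with profile $G$ on which the following holds with probability at least $1-1/N$. For every $T$ such that iterations $1,\dots,T$ are admissible:
\begin{enumerate}
\item The learner accepts $O(\lambda n\,\bs^{-T})$ applicants in total in these iterations.
\item If $\OPT\ge\Util(0)+2\eps$, where $0$ rejects everyone, and iteration $T$ applies a previously chosen classifier of utility at least $\OPT-\eps$, then $T\ge T_*-O(1)$.
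\end{enumerate}
\end{theorem}

Without share constraints, $I=\max_z\nu_z$. Every group is then reached at the speed of the fastest group. With a fixed exploration budget, giving a group more of it speeds up learning about that group, as noted in \cite{KMC}. When the budget compounds, reserving a share for a group can have the opposite effect.

\begin{theorem}[\textbf{Fairness: the cost of a quota to its own group}]\label{thm:quota}
Let $p=2$, and consider the quota that at least a fraction $r\in(0,1)$ of the acceptances go to group $2$. Suppose Assumptions~\ref{as:seed} and~\ref{as:reg} hold both without and with the quota, and let $\bfree$ and $\bquota$ be the respective values of $\bs$. If $\nu_2(\bfree)<\theta$, then $\chi:=\log\bfree/\log\bquota>1$. Moreover, there is
\[
T=\frac{\log(1/\lambda)}{\log(1/\bfree)}+O\big(\log\log(1/\lambda)\big)
\]
such that each of the following holds with probability at least $1-1/N$.
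\begin{enumerate}
\item On any instance with profile $G$, one learner meets the FDR constraint in iterations $1,\dots,T$. By iteration $T$ it deploys a classifier that meets both constraints, is $\eps$-optimal subject to both, and accepts an $\Omega(1)$ fraction of group $2$.
\item For every learner there is an instance with profile $G$ on which, if it meets both constraints in iterations $1,\dots,T$, it accepts at most $n\lambda^{1-1/\chi}\log^{O(1)}(1/\lambda)$ applicants in total by then.
\end{enumerate}
\end{theorem}

Thus enforcing the quota during data collection multiplies the time until a constant fraction of group $2$ is served by $\chi+o(1)$ as $\lambda\to0$. Section~\ref{sec:example} shows that $\chi$ is unbounded for each fixed $\alpha$ and $r$.

\textbf{Key proof technique.}
For the upper bound, the survival probabilities of a stream keep its age distribution exactly proportional to $\beta^i$. Its expected slack in one batch is therefore a multiple of the discounted margin \eqref{eq:margin}. For the lower bound, we charge $\nu_z(\bs)$ for each acceptance from group $z$, and value each type by the best discounted profit it can still earn. At these prices an unexplored type is worth zero. Feasibility prevents the learner from running a loss beyond what the seed covers. Hence the total value can grow by at most a factor $1/\bs$ per iteration, and this value in turn limits the number of new types that can be tried.

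\section{A Worked Example}\label{sec:example}

Take census arrivals and qualities in $\{0,1\}$, with a fraction $\phi_z\in(0,\theta)$ of good types in group $z$. The best plan accepts once and continues if and only if it sees a success, so
\[
\nu_z(\beta)=\frac{\phi_z/(1-\beta)}{1+\phi_z\beta/(1-\beta)}=\frac{\phi_z}{1-\beta(1-\phi_z)} .
\]
With one group, the optimal growth factor is $1/\bs=1+\phi\alpha/(1-\alpha-\phi)$. The budget rule of \cite{KMC} allows at most $\alpha/(1-\alpha)$ experiments per exploited applicant. It multiplies the pool of usable types by at most $1+\phi\alpha/(1-\alpha)$ in expectation. For $\alpha=0.15$ and $\phi=0.8$, these factors are $3.4$ and about $1.14$.

Now take two groups of equal size with $\phi_1=0.8$ and $\phi_2=0.3$, and keep $\alpha=0.15$. The four-fifths rule for group $2$ is the quota $r=4/9$. Solving \eqref{eq:law} gives $\bfree\approx0.294$ and $\bquota\approx0.828$, so $\chi\approx6.5$.

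Finally, fix $\alpha$, $r$, and $\phi_2$, and let $\phi_1$ increase to $\theta$. Each such profile is regular for a small enough $\kappa$. Then $\bfree\to0$, while $\bquota$ stays bounded away from $0$ because $(1-r)\theta+r\phi_2<\theta$. Hence $\chi\to\infty$.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change between lines. An event is \emph{overwhelming} if it fails with probability $\exp(-\Omega(\ell^3))$. An intersection of $\mathrm{poly}(N)$ such events is again overwhelming. We use the inequalities of Chernoff, Bernstein, and Hoeffding, the last also for sampling without replacement \cite{Hoeffding}.

\textbf{Independent counts.}
Under i.i.d.\ arrivals, replace each batch size by an independent Poisson$(n)$ variable. The numbers of applicants of the different types are then independent copies of the $M_z$. Conditioning the first $T_0=\lfloor\ell^{3/2}\rfloor$ batch sizes to equal $n$ recovers the original model. This event has probability at least $(e\sqrt n)^{-T_0}=\exp(-O(\ell^{5/2}))$. So an event that concerns the first $T_0$ iterations and is overwhelming with Poisson batch sizes is also overwhelming in the original model. Unless stated otherwise, we therefore work with independent counts. Census arrivals have them already.

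\textbf{A basic estimate.}
Suppose all applicants of one type are accepted for $L$ iterations. Let $\hat q$ be the number of successes divided by $Lm_z$, capped at $1$. The number of successes has mean $Lm_zq$ and variance at most $Lm_z$, so
\begin{equation}\label{eq:est}
\E|\hat q-q|\le(\kappa L)^{-1/2}.
\end{equation}

\subsection{Properties of the Index}

In this subsection Assumptions~\ref{as:seed} and~\ref{as:reg} hold. Put $d_z(\beta)=\nu_z(\beta)-\bar q_z$. Let $a^\circ$ be the vector of the groups' shares of the seed mass. Then $\langle b_j,a^\circ\rangle\ge\kappa$ for all $j\ge1$.

\begin{lemma}\label{lem:index}
Each $\nu_z$ is continuous on $[0,1)$, and:
\begin{enumerate}
\item[(a)] $\kappa^2\beta/4\le d_z(\beta)\le\beta/(\kappa(1-\beta))$;
\item[(b)] $\nu_z(\beta')-\nu_z(\beta)\ge\frac14\kappa^3(1-\beta')(\beta'-\beta)$ for $0\le\beta<\beta'<1$;
\item[(c)] $I(\bar\beta)>\theta$ for a constant $\bar\beta<1$.
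\end{enumerate}
Consequently $I(\beta)=\theta$ has a unique solution $\bs$, with $\kappa^2/2\le\bs<\bar\beta$ and $d_z(\bs)\ge\kappa^4/8$.
\end{lemma}

\begin{proof}
A \emph{started plan} is given a fixed number $k\ge1$ of applicants at age $0$, where $\Pr[M_z\ge k]>0$. It accepts them all and then proceeds as a plan. Its ratio is attained by an ordinary plan, which does nothing if fewer than $k$ applicants appear at age $0$. Conversely, condition any plan on its coins and on the counts up to its first acceptance. These are independent of $q$, so its ratio is a weighted average of ratios of started plans. Therefore
\begin{equation}\label{eq:started}
d_z(\beta)=\sup_{\text{started plans}}\frac{e(\beta)}{k+v(\beta)},\qquad
e(\beta)=\sum_{i\ge1}\beta^i\,\E[k_i(q-\bar q_z)],\qquad
v(\beta)=\sum_{i\ge1}\beta^i\,\E k_i .
\end{equation}
We have $|\E[k_i(q-\bar q_z)]|\le\E k_i\le1/\kappa$. This gives the upper bound in (a). It also makes the ratios in \eqref{eq:started} uniformly Lipschitz on compact subsets of $[0,1)$, which gives continuity.

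For the lower bound in (a), take $k=1$. At age $1$, accept one applicant if one is available and the first outcome was a success. Then stop. Here $v\le1$ and $e=\beta\Pr[M_z\ge1]\Var(G_z)\ge\beta\kappa^2/2$.

For (b), the case $\beta=0$ follows from (a). Otherwise let $\rho=\beta'/\beta$, and take a started plan with $e=e(\beta)>0$ and $v=v(\beta)$. Modify it to stop for good with probability $1-1/\rho$ before each age $i\ge2$. At discount $\beta'$, age $i\ge1$ then has weight $\rho\beta^i$. The ratio in \eqref{eq:started} becomes
\[
\frac{\rho e}{k+\rho v}=\frac{e}{k+v}\Big(1+\frac{(\rho-1)k}{k+\rho v}\Big)\ge\frac{e}{k+v}\big(1+(\rho-1)\kappa(1-\beta')\big),
\]
where we used $k\ge1$ and $\rho v\le\beta'/(\kappa(1-\beta'))$. Take the supremum and apply the lower bound in (a).

For (c), let $L=\lceil16p^2/\kappa^3\rceil$ and use the following plan in group $z$. Accept everyone at ages below $L$, and draw $q'$ from the posterior of $q$. With probability $\kappa\psi_z(q')/m_z$ accept everyone from then on, and otherwise stop. The variables $q$ and $q'$ have the same joint law with the data. So $q'\sim G_z$, and $\E|q-q'|\le2(\kappa L)^{-1/2}\le\kappa/(2p)$ by \eqref{eq:est}. Each $h_j$ is $1$-Lipschitz in its second argument, so for every $j$,
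\[
\sum_z\E\sum_i\beta^ik_i\,h_j(z,q)\ \ge\ -\frac{pL}{\kappa}+\frac{\beta^L}{1-\beta}\cdot\frac{\kappa^2}{2}.
\]
This is positive at some constant $\beta=\bar\beta<1$. Let $a_z$ be proportional to $\E\sum_i\bar\beta^ik_i$ in group $z$. The inequalities for $j\ge1$ give $a\in\cA$, and the one for $j=0$ gives $\sum_za_z\nu_z(\bar\beta)>\theta$.

Thus $I$ is continuous and strictly increasing, with $I(0)<\theta<I(\bar\beta)$. Finally, (a) and $I(0)\le\theta-\kappa$ give $\bs/(1-\bs)\ge\kappa^2$.
\end{proof}

Put $\hat\beta=(1+\bar\beta)/2$. Just above $\bs$, small designs already have positive margin.

\begin{lemma}\label{lem:design}
There are constants $c_1\in(0,1]$, $C_1\ge1$, and $\eta_0\in(0,(\hat\beta-\bar\beta)/2]$ with the following property. For all $\eta\in(0,\eta_0]$ and $\beta\in[\bs+\eta,\hat\beta]$, some design of size $\lceil C_1\log(1/\eta)\rceil$ has $\beta$-margin at least $4c_1\eta$ under $G$.
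\end{lemma}

\begin{proof}
We first ignore the size limit. Let $a\in\cA$ attain $I(\bs)$, and let $c_2=\kappa^3(1-\hat\beta)/4$. By Lemma~\ref{lem:index}(b), each group has a started plan whose ratio at $\beta$ is at least $\nu_z(\bs)+c_2\eta/2$. For this plan,
\[
\frac{\kappa^4}{8}\le\frac{e(\beta)}{k+v(\beta)}\le\frac{1}{k\,\kappa(1-\hat\beta)} .
\]
Hence $k=O(1)$ and $\Pr[M_z\ge k]=\Omega(1)$. Turn it into an ordinary plan, and let that plan do nothing with a suitable probability. For a small constant $c_3$, we can arrange that $(N_z/N)\,\E\sum_i\beta^ik_i=c_3a_z$ for every $z$. The sums in \eqref{eq:margin} are then at least $c_2c_3\eta/2$ for $j=0$, and at least $0$ for $j\ge1$.

Take a second tuple of plans, which accept at most one applicant at age $0$ and nobody later. Scale them in the same way to $c_3a^\circ_z$. Their sums are at least $-c_3$ for $j=0$, and at least $c_3\kappa$ for $j\ge1$. In each group, use the second plan with probability $c_2\eta/8$ and the first otherwise. Every sum is now at least $\kappa c_2c_3\eta/8=:8c_1\eta$.

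It remains to truncate. Stopping at age $L$ changes each sum by at most $\hat\beta^L/(\kappa(1-\hat\beta))$. Let $X$ be the number of applicants who arrive before age $L$. Stopping as soon as $K=\lceil3L/\kappa\rceil$ applicants have been accepted changes each sum by at most a further
\[
\max_z\E(X-K)_+\le\max_z\E\exp(X-K)\le\exp(2L/\kappa-K)\le\exp(-L).
\]
For some $L=O(\log(1/\eta))$, the two changes total at most $4c_1\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feas}}

Here only Assumption~\ref{as:seed} is assumed, and the qualities are fixed. Since $\lambda\ge1/N$, we have $g_2\ge g_1=\Omega(1/\ell)$ and $K_2\le K_1=O(\log\ell)$. Since $\beta_s\le\hat\beta$, the algorithm always deploys within $O(\log(1/\lambda))\le T_0$ iterations.

\begin{lemma}\label{lem:pilot}
With overwhelming probability, the estimated and true $\beta$-margins differ by at most $g_1$ for all $\beta\in(0,1)$ and all designs of size $K_1$.
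\end{lemma}

\begin{proof}
Fix a group, and draw in advance a string of $K_1$ outcomes for each of its $N_z$ types. A pilot type completes its string with probability at least $1/2$, because a Poisson variable with integer mean $K_1$ has median $K_1$. So at least $\ell^6/4$ types complete with overwhelming probability. Given their number, they form a uniform subset of $D_z$, independent of the strings.

Fix $i\in\{0,\dots,K_1\}$. Apply Hoeffding's inequality first to the $N_z$ independent strings and then to the uniform subset. With overwhelming probability, the fraction of complete strings with exactly $i$ successes is within $\ell^{-3/2}$ of its true probability. Both string laws are exchangeable, so their total variation distance is $O(K_1\ell^{-3/2})$. The discounted sum collected by a plan lies in $[-K_1,K_1]$. Hence margins differ by $O(K_1^2\ell^{-3/2})\le g_1$.
\end{proof}

\begin{lemma}\label{lem:stream}
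Suppose stream $s$ has a design of true $\beta_s$-margin at least $g_s$, and fix an iteration $t$ with $u_tN\ge\ell^6$. With overwhelming probability:
\begin{enumerate}
\item[(a)] the stream accepts at most $u_tNK_s$ applicants in iteration $t$;
\item[(b)] if $t$ is the stream's $K_s$-th iteration or later, it contributes at least $u_tB_s$ to every $H_{t,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscript $s$. Let $0\le i<K$, with $t-i$ no earlier than the start time. The probability that a given non-seed type belongs to the stream and has a live run of age $i$ in iteration $t$ is
\[
\frac1{2K}\,u_{t-i}\prod_{t'=t-i}^{t-1}\frac{\beta u_{t'+1}}{u_{t'}}=\frac{u_t\beta^i}{2K}.
\]
So each type is live with probability at most $u_t/2$, independently of the others. A live type accepts at most $K$ applicants, and (a) follows from the Chernoff bound.

In case (b) all ages $0\le i<K$ are possible. The stream's coins are independent of the arrivals and outcomes. Summing over types and ages shows that the expected contribution to $H_{t,j}$ is $u_tN/(2K)$ times the $j$-th sum in \eqref{eq:margin}. It is therefore at least $u_tNg/(2K)=2u_tB$. The contributions of different types are independent and bounded by $K$, and their total variance is at most $u_tNK^2$. By Bernstein's inequality, a shortfall of $u_tB$ has probability $\exp(-\Omega(u_tNg^2/K^4))\le\exp(-\Omega(\ell^3))$.
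\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
The seed's contribution to $H_{t,j}$ has mean at least $\kappa\lambda n$, variance at most $\lambda n$, and summands in $[-1,1]$. It is therefore at least $B_0$ with overwhelming probability. Every further acceptance lowers $H_{t,j}$ by at most $1$. The pilot accepts at most $p\lceil\ell^6\rceil K_1\le B_0$ applicants, since $\lambda N\ge\ell^7$. So the pilot iterations are feasible.

Condition on a pilot for which Lemma~\ref{lem:pilot} holds, and suppose Step~3 succeeds. The designs and the whole schedule are now fixed, and all later randomness is independent of the pilot. Design $s$ has true margin at least $g_s$, and every intensity satisfies $u_tN\ge\ell^6$. We may thus apply Lemma~\ref{lem:stream} in every iteration:
\begin{itemize}
\item In its first $K_1$ iterations, stream $1$ accepts at most $B_0$ applicants, which the seed covers. Afterwards its contribution is nonnegative, and it is at least $B_1$ at intensity $1$.
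\item In its first $K_2$ iterations, stream $2$ accepts at most $B_1$ applicants, which stream $1$ covers. Afterwards its contribution is nonnegative, and it is at least $B_2=\Omega(N)$ at intensity $1$.
\item A survey block has at most $B_2/2$ expected arrivals, so it has at most $B_2$ arrivals with overwhelming probability. Stream $2$ covers them.
\end{itemize}
Thus every iteration before deployment is feasible.

By \eqref{eq:est}, $\E|\hat q_x-q_x|\le\zeta/2$. These errors are independent and $\mu(x)=O(1/N)$. So, with overwhelming probability,
\begin{equation}\label{eq:survey}
\sum_x\mu(x)\,|\hat q_x-q_x|\le\zeta .
\end{equation}
The deployed classifier is therefore either $f_0$ or has all true slacks at least $\zeta$. In both cases it is feasible. Bernstein's inequality, applied in the original arrival model, shows that each later iteration is feasible with overwhelming probability. A union bound completes the proof.
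\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

We work on the overwhelming events of the previous proof.

\textbf{Step 1 (the designs exist).}
For $s=1,2$, the interval $[\bs+\eta_s,\bs+2\eta_s]\subseteq(0,\hat\beta]$ contains a multiple of $\eta_s$. At that value, Lemma~\ref{lem:design} gives a design of size $K_s$ with margin at least $4g_s$ under $G$. Coupling $G_z$ with the histogram shows that the two string laws are within $K_sN^{-1/3}$ in total variation. So the true margin is at least $3g_s$, and the estimated margin is at least $2g_s$. Hence Step~3 of the algorithm succeeds, with $\beta_s\le\bs+2\eta_s$.

\textbf{Step 2 (counting iterations).}
The function $1/\log(1/\beta)$ is increasing, and it is Lipschitz on $[\kappa^2/2,\hat\beta]$. Stream $1$ starts at intensity $\Omega(\lambda/K_1)$, so its growth lasts at most
\[
\big(\log(1/\lambda)+\log K_1+O(1)\big)\Big(\frac1{\log(1/\bs)}+O(\eta_1)\Big)+1=T_*+O(K_1)
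\]
iterations. Here we used $\eta_1\log(1/\lambda)\le1$. Stream $2$ starts at intensity $\Omega(\eta_1/K_1)$, so its growth lasts $O(K_1)$ iterations. The pilot and the two holding periods take $O(K_1)$ iterations, and the survey takes $O(1)$. Finally, $K_1=O(\log\log(1/\lambda))$.

\textbf{Step 3 (utility).}
Couple a uniform $x\in D_z$ with $q'\sim G_z$ so that $\E|q_x-q'|\le N^{-1/3}$. Note that $\mu(D_z)\ge\kappa^3$. Define
\[
\pi^\circ(x)=\frac{\kappa^3}{\mu(D_z)}\,\E[\psi_z(q')\mid x]\quad\text{for }x\in D_z,
\]
and let $\pi^\circ=0$ on $D_0$. Then $\Slack_j(\pi^\circ)\ge\kappa^3(\kappa-pN^{-1/3})\ge\kappa^4/2$ for all $j$.

Let $\pi^*$ attain $\OPT$, and let $w=6\zeta/\kappa^4$. The classifier $(1-w)\pi^*+w\pi^\circ$ has utility at least $\OPT-2w$ and slacks at least $3\zeta$. By \eqref{eq:survey} it satisfies the constraints in Step~6. Also by \eqref{eq:survey}, every estimated utility is within $2\zeta$ of the true one. So the deployed classifier has utility at least $\OPT-2w-4\zeta\ge\OPT-\eps$. \qed

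\subsection{Proof of Theorem~\ref{thm:lower}}

Draw the non-seed qualities independently, with $q_x\sim G_{z(x)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the distribution functions of $G_z$ and of the histogram differ somewhere by more than $N^{-1/3}$ with probability at most $2\exp(-2\kappa N^{1/3})$. So $G$ is a profile with overwhelming probability. We show that the conclusions also hold with overwhelming probability. Averaging then gives a fixed instance. Extend the learner to batches of size other than $n$ in any way.

Write $\beta=\bs$ and $\nu_z=\nu_z(\bs)$. In iteration $t$, call a non-seed type \emph{old} if one of its applicants was accepted earlier, and \emph{new} otherwise. Let $A_t$ be the number of applicants accepted in iteration $t$, and let $F_t$ be the number of them whose types are new. Let $U_t$ be the number of old types, so $U_t\le\sum_{i<t}F_i$. For a large constant $C_0$, put
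\[
\bar A_t=\sum_{i\le t}A_i,\qquad\xi_t=C_0\,\ell^3\sqrt{1+\bar A_t}.
\]

\textbf{Step 1 (the value of a type).}
The \emph{state} $\omega$ of a non-seed type consists of its group $z$ and its numbers of observed successes and failures. The learner's choices depend on the qualities only through observed outcomes. So, given the history, the non-seed qualities are independent, with posteriors determined by their states. Define
\[
V(\omega)=\sup_{\text{plans}}\ \E\Big[\sum_{i\ge0}\beta^ik_i(q-\nu_z)\ \Big|\ \omega\Big],
\]
now allowing the plan that accepts nobody. Then $0\le V\le1/(\kappa(1-\beta))=O(1)$. By the definition of $\nu_z$, we have $V=0$ for a new type.

Let $\omega'$ be the state after $k$ further outcomes, and put
\[
Q(\omega,k)=k\,\big(\E[q\mid\omega]-\nu_z\big)+\beta\,\E[V(\omega')\mid\omega],
\qquad
\widetilde V(\omega,M)=\max_{0\le k\le M}Q(\omega,k).
\]
The Bellman equation is $V(\omega)=\E\,\widetilde V(\omega,M_z)$. Also $0\le\widetilde V(\omega,M)\le M+O(1)$. For a new type, $\widetilde V$ is nonnegative with mean zero, so it is zero almost surely.

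Let $W_t$ be the sum of $V$ over the non-seed types at the start of iteration $t$. Then $W_1=0$. Suppose that in iteration $t$, type $x$ has state $\omega_x$, $M_x$ arrivals, $k_x$ acceptances, and $Y_x$ successes. Define the profit
\[
P_t=\sum_{x\notin D_0}\big(Y_x-\nu_{z(x)}k_x\big).
\]

\textbf{Step 2 (inequalities that hold for every learner).}
We claim that, with overwhelming probability, for all $t\le T_0$ at most $2\lambda n$ seed applicants arrive and
\begin{align}
P_t+\beta W_{t+1}&\le W_t+\xi_t,\label{eq:a}\\
P_t+\tfrac18\kappa^4F_t&\le W_t+\xi_t,\label{eq:b}\\
A_t&\le2\lambda n+F_t+U_t/\kappa+\xi_t.\label{eq:c}
\end{align}
The Chernoff bound gives the statement about seed arrivals, and also $M_x\le\ell^3$ for all $x$.

Condition on the history before iteration $t$. The counts of the $U_t\le\bar A_t$ old types are independent and uniformly sub-exponential, and so are the variables $\widetilde V(\omega_x,M_x)$. New types contribute nothing to either $V$ or $\widetilde V$. Bernstein's inequality gives
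\[
\sum_{x\notin D_0}\widetilde V(\omega_x,M_x)\le W_t+\xi_t/2,
\qquad
\sum_{x\text{ old}}M_x\le U_t/\kappa+\xi_t .
\]
The second inequality proves \eqref{eq:c}.

Now condition also on the counts and on the learner's decisions. The left side of \eqref{eq:a} has mean $\sum_{x\notin D_0}Q(\omega_x,k_x)\le\sum_{x\notin D_0}\widetilde V(\omega_x,M_x)$. The same upper bound holds for the mean of the left side of \eqref{eq:b}. Indeed, an old type contributes $k_x(\E[q\mid\omega_x]-\nu_z)\le Q(\omega_x,k_x)$, because $V\ge0$. A new type contributes $k_x(\kappa^4/8-d_z(\bs))\le0$, by Lemma~\ref{lem:index}.

Both left sides are sums of conditionally independent terms, one per type. A term is constant if $k_x=0$, and otherwise lies in an interval of length $O(k_x)$. Since $\sum_xk_x^2\le\ell^3A_t$, Hoeffding's inequality bounds both deviations by $\xi_t/2$. This proves the claim. It is overwhelming in the original arrival model too, and we now return to that model.

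\textbf{Step 3 (admissibility limits losses).}
With overwhelming probability, every admissible iteration $t\le T_0$ has $H_{t,j}\ge-\xi_t$ for all $j$. For a feasible iteration this is immediate. Otherwise, condition on the qualities and on the feasible classifier being applied. Then $H_{t,j}$ is a sum of independent terms in $[-1,1]$, with nonnegative mean and with variance at most $\E A_t$. Bernstein's inequality gives $H_{t,j}\ge-C(\sqrt{\ell^3\,\E A_t}+\ell^3)$ and $\E A_t\le2A_t+C\ell^3$, as required.

Let $A_{t,z}$ be the number accepted from group $z$. The nonnegative vector with entries $A_{t,z}+\xi_ta^\circ_z/\kappa$ satisfies all the share constraints. Since $I(\beta)=\theta$, it follows that $\sum_z(\nu_z-\theta)A_{t,z}\le\xi_t/\kappa$. Therefore
\[
\sum_{x\in D}\big(Y_x-\nu_{z(x)}k_x\big)=H_{t,0}-\sum_z(\nu_z-\theta)A_{t,z}\ge-\xi_t-\xi_t/\kappa .
\]
The seed contributes at most $2\lambda n$ to the left side, so
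\begin{equation}\label{eq:d}
P_t\ge-2\lambda n-2\xi_t/\kappa .
\end{equation}

\textbf{Step 4 (solving the recursion).}
Suppose iterations $1,\dots,T$ are admissible, where $T\le T_0$. Put $\delta_t=2\lambda n+3\xi_t/\kappa$ and $\Delta=\sum_{t\le T}\beta^t\delta_t$. For $t\le T$, inequalities \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:d} give
\[
\beta W_{t+1}\le W_t+\delta_t,\qquad F_t\le C(W_t+\delta_t).
\]
The first inequality telescopes to $\beta^t(W_t+\delta_t)\le\Delta$. The second then gives $F_t\le C\Delta\beta^{-t}$. Since $\beta\le\bar\beta$, summing gives $U_t\le C\Delta\beta^{-t}$. By \eqref{eq:c} and one more summation, $\bar A_t\le C\Delta\beta^{-t}$. Substituting this into the definition of $\Delta$ yields
\[
\Delta\le C\lambda n+C\ell^3\sum_{t\le T}\beta^t\sqrt{1+C\Delta\beta^{-t}}\le C\lambda n+C\ell^3\big(1+\sqrt\Delta\big).
\]
Hence $\Delta=O(\lambda n+\ell^6)=O(\lambda n)$, and $\bar A_T=O(\lambda n\beta^{-T})$. For $T>T_0$ this bound is trivial, since then $\bar A_T\le nT\le n\bar\beta^{-T}/N$. This proves part 1.

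For part 2 we may assume $T\le T_0$, because $T_*=O(\ell)$. The classifier gains at least $\eps$ over $\Util(0)$, so it accepts mass at least $\eps/2$. With overwhelming probability $A_T\ge\eps n/4$. Part 1 then gives $T\ge T_*-O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:quota}}

The quota is the constraint $b_1=(-r,1-r)$. Without it, $I=\max\{\nu_1,\nu_2\}$. With it, $I=\max\{\nu_2,(1-r)\nu_1+r\nu_2\}$. At $\bfree$ we have $\nu_2<\theta=\nu_1$, so the second function is below $\theta$ there. It is increasing, so $\bquota>\bfree$ and $\chi>1$.

For part 1, run Algorithm~\ref{alg} with $J=0$, except that the program in Step~6 includes the quota. The proof of Theorem~\ref{thm:feas} and Steps 1--2 of the proof of Theorem~\ref{thm:conv} apply without the quota. They give the FDR guarantee and the bound $T$. Step 3 of the latter proof applies with the quota and gives $\eps$-optimality. The deployed classifier has $\Slack_1\ge\zeta$, so it accepts mass at least $\zeta$ from group $2$.

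For part 2, Theorem~\ref{thm:lower} with the quota bounds the number of acceptances by
\[
O\big(\lambda n\,\bquota^{-T}\big)\le n\,\lambda^{1-1/\chi}\log^{O(1)}(1/\lambda).
\]
This completes the proof. \qed

\section{Other Related Work}\label{sec:other}

\textbf{Capital theory.}
For known, deterministic cash flows, it is classical that the fastest self-financed growth rate is an interest rate at which the best project breaks even. See von Neumann \cite{vN}, Dorfman \cite{Dorfman}, and Cantor and Lippman \cite{CL}, and see Arrow and Levhari \cite{AL} for projects that can be abandoned. Equation~\eqref{eq:law} is a statistical form of this principle. Here the projects are adaptive experiments with unknown returns, unused slack cannot be saved, and the constraints must hold in every realized batch. Tannira and Bettencourt \cite{TB} also read exploration as investment, and relate its return to the Gittins index for an arm that one pull reveals.

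\textbf{Index theory.}
The function $V$ uses Weber's interpretation of the Gittins index as a fair charge \cite{Weber}. Decoupling many arms by pricing a shared constraint is Whittle's relaxation \cite{Whittle}. In our lower bound, the discount factor is itself chosen as part of the relaxation. The pilot uses the fact that a histogram of Bernoulli parameters can be learned from few outcomes per parameter, as in Tian, Kong, and Valiant \cite{TKV}.

\textbf{Online testing.}
In the $\alpha$-investing of Foster and Stine \cite{FS}, discoveries earn error budget for later tests. That budget is cumulative, and the procedure is given $p$-values rather than collecting outcomes through its positive decisions.

\textbf{Dynamics of fairness constraints.}
Liu et al.\ \cite{Liu} show that fairness constraints can harm a protected group by changing its members' scores. Yang, Liu, and Naghizadeh \cite{Yang} show that they can slow a particular debiasing algorithm by narrowing its exploration range. In Theorem~\ref{thm:quota} the population never changes, and the delay applies to every learner.

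\section{Discussion and Conclusion}

Under a per-iteration FDR constraint, data collection can compound, and the best rate is set by the discount factor at which the index of an unexplored type equals the required precision. A learner can attain this rate without prior knowledge of the population.

\textbf{Choosing an exploration strategy.}
The group that funds growth best is the one with the largest index at $\bs$. This index rewards both a high mean and differences between types that a few outcomes can detect.

\textbf{Fairness.}
Theorem~\ref{thm:quota} measures only the time until large-scale acceptance. An institution may still prefer parity during data collection, and \eqref{eq:law} tells it how long the process will then take.

\textbf{Limitations.}
Unlike \cite{KMC}, we assume equal type frequencies within each group, and our convergence guarantee is for overall utility on regular profiles. Groups can be refined to allow a constant number of frequency levels. The lower bound uses instances in which features give no hint of which types in a group are good, so a learner with valid structural knowledge may be faster. The results are asymptotic, their constants are not optimized, and we report no experiments. We do not know whether the $O(\log\log(1/\lambda))$ term can be replaced by a constant.

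\begin{thebibliography}{99}\small
\bibitem{AL} K. J. Arrow and D. Levhari. Uniqueness of the internal rate of return with variable life of investment. \emph{Economic Journal}, 1969.
\bibitem{Bahar} G. Bahar, O. Ben-Porat, K. Leyton-Brown, and M. Tennenholtz. Learning under invariable Bayesian safety. arXiv:2006.04497, 2020.
\bibitem{BLRWW} Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, and Z. S. Wu. Equal opportunity in online classification with partial feedback. \emph{NeurIPS}, 2019.
\bibitem{CL} D. G. Cantor and S. A. Lippman. Investment selection with imperfect capital markets. \emph{Econometrica}, 1983.
\bibitem{CM} L. Cohen and Y. Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. \emph{EC}, 2019.
\bibitem{Dorfman} R. Dorfman. The meaning of internal rates of return. \emph{Journal of Finance}, 1981.
\bibitem{FS} D. P. Foster and R. A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. Royal Statistical Society B}, 2008.
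\bibitem{Gittins} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Royal Statistical Society B}, 1979.
\bibitem{Gu} R. Gu, Z. Zhao, W. Sun, and X. Xia. Online individualized treatment selection under partial feedback: false discovery control and minimax optimality. arXiv:2610.16464, 2026.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. American Statistical Association}, 1963.
\bibitem{KMC} V. Keswani, A. Mehrotra, and L. E. Celis. Fair classification with partial feedback: an exploration-based data collection approach. arXiv:2402.11338, 2024.
\bibitem{Liu} L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. \emph{ICML}, 2018.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.
\bibitem{PGBJ} A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. \emph{AISTATS}, 2021.
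\bibitem{SS} M. Sellke and A. Slivkins. The price of incentivizing exploration: a characterization via Thompson sampling and sample complexity. \emph{EC}, 2021.
\bibitem{TB} E. Tannira and L. M. A. Bettencourt. Why wait? Optimal rules for intertemporal decisions across life history, economics and machine learning. arXiv:2611.32748, 2026.
\bibitem{TKV} K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{vN} J. von Neumann. A model of general economic equilibrium. \emph{Review of Economic Studies}, 1945.
\bibitem{Weber} R. Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 1992.
\bibitem{Wei} D. Wei. Decision-making under selective labels: optimal finite-domain policies and beyond. \emph{ICML}, 2021.
\bibitem{Whittle} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability}, 1988.
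\bibitem{Yang} Y. Yang, Y. Liu, and P. Naghizadeh. Adaptive data debiasing through bounded exploration. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
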